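\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\px}{Prox}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Logarithmic Exponent for Problem-Independent Convergence of Random Proximal Splitting in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask whether one random order makes the splitting proximal point algorithm converge for all problems at once. The problems are solvable finite sums of Lipschitz functions on weakly closed subsets of Hilbert spaces, with components that are prox-convex, with a common value, for every stepsize used. If the stepsizes are nonsummable and $\sum_k\beta_k^2\log^a(2+1/\beta_k)<\infty$ for some $a>2$, then almost every order gives weak convergence to a minimizer for all these problems. The exponent $2$ is sharp. We construct nonsummable stepsizes that satisfy the condition for every $a<2$, such that almost every order produces unbounded iterates on some convex Lipschitz problem in $\ell^2$. The same failure occurs for some nonincreasing square-summable stepsizes. The endpoint $a=2$ is not decided.
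\end{abstract}

\section{Introduction}

Convergence theorems for randomized algorithms usually fix a problem and then discard a null set of random choices. Since that set may change with the problem, they do not say whether a sequence drawn once can be reused for every problem, including problems built with knowledge of the sequence.

We study this question for
\begin{equation}\label{main}
\min_{x\in K} f(x):=\sum_{i=1}^N f_i(x),\qquad N\ge2,
\end{equation}
and the splitting proximal point algorithm, which applies at iteration $k$ the proximity operator of a random component with stepsize $\beta_k$. The standard assumptions are $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. For convex Lipschitz components, almost sure convergence was proved by Bertsekas \cite{Ber} in $\R^n$ and by Ba\v c\'ak \cite{Bac} in locally compact Hadamard spaces. De Brito, Lara and Thang \cite[Theorem 3.3]{BLT} obtain it for prox-convex components in $\R^n$, by estimates that do not involve the dimension. Pischke \cite{Pis} has since proved almost sure weak convergence for convex components in general Hadamard spaces, hence in Hilbert spaces. In all these results the null set depends on the problem.

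For products of projections, Melo, da Cruz Neto and de Brito \cite{MCB} define a class of orders of full measure without reference to the sets, and their convergence theorem applies to every order in it (see also \cite{Thi}). The paper \cite{BLT} treats its orders as points of the same Bernoulli space, and it ends by proposing a randomized scheme along the lines of that literature. It is therefore natural to try to make its null set independent of the problem and of the dimension.

We show that in Hilbert spaces this is impossible under the standard assumptions, and we determine which power of a logarithm is missing. Consider the condition
\begin{equation}\label{La}
\sum_{k}\beta_k=\infty,\qquad \sum_k\beta_k^2\log^a(2+1/\beta_k)<\infty. \tag{$S_a$}
\end{equation}
If \eqref{La} holds for some $a>2$, then almost every order gives weak convergence for all solvable problems with Lipschitz components that are prox-convex at each $\beta_k$, in the sense of Definition \ref{def:adm} (Theorem \ref{th:upper}). Our main result, Theorem \ref{th:lower}, is the matching example. There are stepsizes satisfying \eqref{La} for every $a<2$ such that almost every order makes the iterates unbounded on some convex problem in $\ell^2$, although they start at a minimizer. A variant has nonincreasing square-summable stepsizes.

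The exponent is that of the Rademacher--Menshov theorem on orthogonal series, from which we borrow dyadic chaining and the use of the Hilbert matrix \cite{KS}. The duality argument in the convergence proof is in the spirit of Brezis and Ekeland \cite{BE}. The example steers the iterates through infinitely many directions, as in Baillon \cite{Bai} and Hundal \cite{Hun}, along a self-contracted curve \cite{DLS}. The main difficulty is to find such a curve that correlates with the sampling noise at many time scales simultaneously. For this we adapt the Riesz product technique from the theory of Sidon sets \cite{Dru}.

Section \ref{sec:2} fixes the setting. Section \ref{sec:3} proves convergence for $a>2$, Section \ref{sec:4} constructs the example, and Section \ref{sec:5} states what is left undecided.

\section{Preliminaries and Basic Definitions}\label{sec:2}

Throughout, $H$ is a real Hilbert space, $\log=\log_2$, $t_+=\max\{t,0\}$, and $F^*$ is the Fenchel conjugate of $F$. We use standard convex analysis \cite{BC}. The constant $C$ may change from line to line. We write
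\[
\px_{\beta h}(K,z):=\operatorname*{argmin}_{y\in K}\Big\{h(y)+\frac1{2\beta}\|y-z\|^2\Big\}.
\]

\begin{definition}[see \cite{BLT,GL}]
A function $h:K\to\R$ is prox-convex at $\beta>0$ with value $\alpha>0$ if, for every $z\in K$, the set $\px_{\beta h}(K,z)$ is nonempty and each of its points $\bar z$ satisfies
\begin{equation}\label{pc}
h(\bar z)-h(x)\le\frac\alpha\beta\ip{\bar z-z}{x-\bar z},\qquad\forall\,x\in K.
\end{equation}
\end{definition}

Convex Lipschitz functions on $H$ have this property with $\alpha=1$ for every $\beta$.

An \emph{order} is a sequence $r=(r_k)_{k\ge0}$ in $\{1,\dots,N\}$. Under the Bernoulli measure $\mathbb P$, its terms are independent and uniform. We put $\xi_k^i:=\mathbf 1_{\{r_k=i\}}-1/N$.

\paragraph{Method (Random order version).} Given $x_0\in K$, stepsizes $\beta_k>0$ and an order $r$, set
\begin{equation}\label{method}
x_{k+1}\in\px_{\beta_kf_{r_k}}(K,x_k),\qquad k\ge0 .
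\end{equation}

\begin{definition}\label{def:adm}
Problem \eqref{main} is \emph{admissible} if $K\subseteq H$ is weakly closed, $f$ has a minimizer on $K$, and all $f_i$ are Lipschitz and prox-convex at every $\beta_k$ with a common value $\alpha$. An order is \emph{universal} if \eqref{method} converges weakly to a minimizer for every $H$, every admissible problem and every $x_0\in K$.
\end{definition}

In $\R^n$ these are the hypotheses used in \cite{BLT}. They reduce to the convex case, as follows.

\begin{lemma}\label{lem:red}
Let $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. The $L$-Lipschitz components of an admissible problem have convex $L$-Lipschitz extensions $\hat f_i$ to $H$ such that $\inf_H\sum_i\hat f_i=\min_Kf$ and
\[
\px_{\beta_kf_i}(K,z)=\px_{\beta_k\hat f_i/\alpha}(H,z),\qquad\forall\,z\in K,\ k\ge0 .
\]
\end{lemma}

\begin{proof}
Take $z\in K$, $\bar z\in\px_{\beta_kf_i}(K,z)$ and $g=\alpha(z-\bar z)/\beta_k$. By \eqref{pc}, $f_i(\bar z)+\ip g{\cdot-\bar z}$ minorizes $f_i$ on $K$, and evaluation at $z$ gives $\|g\|\le L$. Let $\hat f_i$ be the supremum of these minorants over $z$ and $k$. Then
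\[
f_i(z)\ge\hat f_i(z)\ge f_i(\bar z)\ge f_i(z)-L^2\beta_k/\alpha .
\]
Thus $\hat f_i=f_i$ on $K$ and $g\in\partial\hat f_i(\bar z)$, which identifies the proximity operators.

Put $\hat f=\sum_i\hat f_i$. The cyclic method started in $K$ stays in $K$. By the usual estimate (\cite[Proposition 3.1]{BLT}, whose proof holds in $H$), its $k$th cycle decreases the squared distance to any $x\in H$ by at least $2\beta_k(\min_Kf-\hat f(x))/\alpha-C\beta_k^2$. Hence $\hat f(x)\ge\min_Kf$.
\end{proof}

\section{Convergence along Almost Every Order}\label{sec:3}

\subsection{A Variation Estimate}

Let $\mathcal V$ be the set of finitely supported real sequences $(a_k)$ such that
\[
\sum_{i=1}^M|a_{k_i}-a_{k_{i-1}}|\le\sqrt M\qquad\text{whenever }k_0<\dots<k_M .
\]
In particular, $|a_k|\le1$. Let $F\ge0$ be convex and Lipschitz on $H$ with $F(0)=0$, so that $F^*\ge0$. For $z=(z_0,\dots,z_T)\in H^{T+1}$, define
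\[
\mathcal A(z):=\|z_T\|^2+\sum_{k<T}\beta_k\Big[F(z_k)+F^*\Big(\frac{z_k-z_{k+1}}{\beta_k}\Big)\Big].
\]

\begin{proposition}\label{prop:var}
Let $\sum\beta_k^2<\infty$, $\mathcal A(z)<\infty$ and $\|e\|=1$. Then $(\ip e{z_k})_{k<T}$, extended by zeros, belongs to $C\sqrt{1+\mathcal A(z)}\,\mathcal V$. The constant depends only on $\sum\beta_k^2$ and the Lipschitz constant of $F$.
\end{proposition}

\begin{proof}
Interpolate $z$ linearly between the times $\sum_{j<k}\beta_j$. Its speed is at most the Lipschitz constant of $F$, so $\int(F(z)+F^*(-\dot z))\le\mathcal A(z)+C$. By Fenchel's inequality, the integrand dominates $-\frac12\frac d{dt}\|z\|^2$. Hence some $A=C(1+\mathcal A(z))$ bounds both $\sup\|z\|^2$ and the mass of the measure
\[
\Big(F(z)+F^*(-\dot z)+\Big|\frac d{dt}\|z\|^2\Big|\Big)dt .
\]
Given $M+1$ times, refine them to a partition of the whole time interval into $n\le3M$ intervals $I_i$, each of mass at most $\delta^2:=A/M$. Let $\tau_i$ be the length of $I_i$, let $\zeta_i$ be the value of $z$ at its right end, and let $p_i$ minimize $F$ on $z(I_i)$. Put $\zeta_0=p_0=0$ and $\Delta_i=\zeta_i-\zeta_{i-1}$. It suffices to show that $\sum_i|\ip e{\Delta_i}|\le C\sqrt{MA}$.

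Set $\mu_1=A$ and $\mu_i=\delta^2$ for $i\ge2$. Then $|\|\zeta_i\|^2-\|\zeta_{i-1}\|^2|\le\mu_i$. Since $\tau_jF(p_j)\le\int_{I_j}F(z)$, Fenchel's inequality gives
\begin{gather}
\ip{\Delta_i}{p_j}\ge-2\mu_i\qquad\text{if $j=0$ or }\tau_j\ge\tau_i,\label{mono}\\
\|\zeta_i-p_i\|^2=\|\zeta_i\|^2-\|p_i\|^2-2\ip{\zeta_i-p_i}{p_i}\le4\delta^2.\label{close}
\end{gather}
For $i=1$, \eqref{mono} follows from $\sup\|z\|^2\le A$.

Let $\ell=\ell(j)$ be the largest index $1\le i<j$ with $\tau_i\ge\tau_j$, or $0$ if there is none. Put
\[
S_j=\{\ell+1,\dots,j\},\qquad m_j=\sum_{i\in S_j}\mu_i,\qquad\rho_j=9\sqrt{m_j},\qquad y_j=p_j-p_\ell .
\]
For $d=\zeta_j-\zeta_\ell$, the bounds above yield
\[
\|d\|^2=\|\zeta_j\|^2-\|\zeta_\ell\|^2-2\ip{\zeta_\ell}d\le5m_j+4\delta\|d\| ,
\]
so $\|d\|\le5\sqrt{m_j}$ and $\|y_j\|\le\rho_j$. Applying \eqref{mono} to both $p_j$ and $p_\ell$, we also get
\begin{equation}\label{loc}
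\sum_{i\in S_j}|\ip{y_j}{\Delta_i}|\le\ip{p_j+p_\ell}d+8m_j\le9m_j+4\delta\|d\|\le\rho_j^2 .
\end{equation}

If $i\in S_j$, then $S_i\subseteq S_j$. Thus the sets $S_j$ form a forest under inclusion. The children of $S_i$ partition $S_i\setminus\{i\}$, and therefore
\begin{equation}\label{child}
p_i-p_{i-1}=y_i-\sum_{j\text{ child of }i}y_j .
\end{equation}
We run a relaxed Kaczmarz iteration down the forest. Write $e_j'=e$ if $j$ is a root, and $e_j'=e_i$ if $i$ is the parent of $j$, and define
\[
\lambda_j=\ip{e_j'}{y_j}/\rho_j,\qquad e_j=e_j'-\lambda_jy_j/\rho_j .
\]
Then $\|e_j\|^2\le\|e_j'\|^2-\lambda_j^2$ and $|\ip{e_j}{y_j}|\le|\lambda_j|\rho_j$. In particular $\sum_{j:\,i\in S_j}\lambda_j^2\le1$ for each $i$, whence
\[
\sum_j\lambda_j^2\rho_j^2\le81\sum_i\mu_i\le CA .
\]
Finally, $e=e_i+\sum_{j:\,i\in S_j}\lambda_jy_j/\rho_j$. Pair this identity with $\Delta_i$. Use \eqref{close} and \eqref{child} for the first term, and \eqref{loc} for the others, to obtain
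\[
\sum_i|\ip e{\Delta_i}|\le4n\delta+3\sum_j|\lambda_j|\rho_j\le C\sqrt{MA}.\qedhere
\]
\end{proof}

\subsection{Convergence Analysis}

We first isolate the properties of the order that will be needed.

\begin{lemma}\label{lem:order}
Suppose that \eqref{La} holds with $a>2$. Almost surely, for each $i$:
\begin{itemize}
\item[$(i)$] $\sum_k\beta_k\xi_k^i$ converges and $\sup_{(a_k)\in\mathcal V}|\sum_k\beta_k\xi_k^ia_k|<\infty$;
\item[$(ii)$] the sequence $Q_0=0$, $Q_{k+1}=(Q_k+\beta_k-2N\beta_k\mathbf 1_{\{r_k=i\}})_+$ is bounded, and $\sum_k\beta_kQ_k<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ The series converges because $\sum\beta_k^2<\infty$. For $l\ge0$, consider the finite set $G_l=\{k:2^l\le\log(2+1/\beta_k)<2^{l+1}\}$ and put $v_l=\sum_{k\in G_l}\beta_k^2$. Place $k\in G_l$ at the point $v_l^{-1}\sum_{j\in G_l,\,j<k}\beta_j^2$. The dyadic intervals of length $2^{-m}$ then split $G_l$ into cells of level $m$, which are singletons once $m\ge C2^l$.

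Write $W(E)=\sum_{k\in E}\beta_k\xi_k^i$, and let $\hat E$ be the parent of a cell $E$. Then
\[
\sum_{k\in G_l}\beta_k\xi_k^ia_k=a_{\max G_l}W(G_l)+\sum_{m\ge0}\ \sum_{E\text{ of level }m+1}(a_{\max E}-a_{\max\hat E})W(E).
\]
For fixed $m$, at most $2^m$ cells have $\max E\ne\max\hat E$. Each of them has $\sum_{k\in E}\beta_k^2\le2^{-m}v_l$, so $\E W(E)^4\le3\cdot4^{-m}v_l^2$. The differences of $(a_k)$ are taken over disjoint intervals. Hence the $n$th largest in modulus is at most $\sqrt{2/n}$, and their $\ell^{4/3}$ norm is at most $C2^{m/4}$. By H\"older's inequality, each $m$ contributes at most $C\sqrt{v_l}$ to the expected supremum. The total is at most $C\sum_l2^l\sqrt{v_l}$, which is finite by the Cauchy--Schwarz inequality because $\sum_l2^{al}v_l<\infty$ and $a>2$.

$(ii)$ We have $\E[Q_{k+1}^2\mid r_0,\dots,r_{k-1}]\le Q_k^2-2\beta_kQ_k+4N^2\beta_k^2$. By the supermartingale convergence theorem \cite{RS} (stated as \cite[Theorem 3.2]{BLT}), $Q_k^2$ converges and $\sum\beta_kQ_k<\infty$ almost surely.
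\end{proof}

\begin{theorem}\label{th:upper}
If \eqref{La} holds for some $a>2$, then almost every order is universal.
\end{theorem}

\begin{proof}
Fix an order as in Lemma \ref{lem:order}, and then any admissible problem. Weak limits of iterates lie in $K$. By Lemma \ref{lem:red}, we may thus assume that $K=H$, $\alpha=1$, the $f_i$ are convex, and $0$ is a minimizer.

Choose $u_i\in\partial f_i(0)$ with $\sum_iu_i=0$. Put $h_i=f_i-f_i(0)-\ip{u_i}\cdot\ge0$ and $F=\sum_ih_i=f-\min f$. The method becomes
\[
x_{k+1}=x_k-\beta_kg_k+w_k,\qquad g_k\in\partial h_{r_k}(x_{k+1}),\qquad w_k=-\beta_k\sum_i\xi_k^iu_i .
\]
Constants below do not depend on the horizon $T$. Since $\|x_{k+1}-x_k\|\le C\beta_k$, exchanging $x_k$ and $x_{k+1}$ in the sums below changes them by at most $C$.

Set $\varepsilon_k=\beta_k\ip{g_k}{x_{k+1}}$ and $E_T=\|x_T\|^2+\sum_{k<T}\varepsilon_k$. Since $F^*\le h_i^*$,
\begin{equation}\label{energy}
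\varepsilon_k\ge\beta_k\big(h_{r_k}(x_{k+1})+F^*(g_k)\big),\qquad \tfrac12E_T\le C+\sum_{k<T}\ip{x_k}{w_k}.
\end{equation}
Multiply $\beta_k\le2N\beta_k\mathbf 1_{\{r_k=i\}}+Q_{k+1}-Q_k$ by $h_i(x_{k+1})$, sum by parts, and add over $i$. Lemma \ref{lem:order}$(ii)$ gives
\begin{equation}\label{Fsum}
\sum_{k<T}\beta_kF(x_k)\le C(1+E_T).
\end{equation}
Moreover, Proposition \ref{prop:var} and Lemma \ref{lem:order}$(i)$ give
\begin{equation}\label{test}
\Big|\sum_{k<T}\ip{z_k}{w_k}\Big|\le C\sqrt{1+\mathcal A(z)},\qquad\forall\,z\in H^{T+1}.
\end{equation}

We next construct a sequence driven by the opposite noise. The convex function $\mathcal A(z)+\sum_{k<T}\ip{z_k}{w_k}$ is proper, lower semicontinuous and coercive, so it has a minimizer $z$. The sum and chain rules apply, because $F$ is continuous and the difference map is onto. They yield $q_k\in\partial F(z_k)$ and $p_{k+1}\in\partial F^*((z_k-z_{k+1})/\beta_k)$ with
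\[
p_0=0,\qquad p_{k+1}=p_k-\beta_kq_k-w_k,\qquad p_T=2z_T .
\]
Pair the recursion with $z_k$, sum by parts and use Fenchel's equality. This gives $-\sum_{k<T}\ip{z_k}{w_k}=\mathcal A(z)+\mathcal B$, where
\[
\mathcal B:=\tfrac14\|p_T\|^2+\sum_{k<T}\beta_k\big(F(p_{k+1})+F^*(q_k)\big).
\]
Thus $\mathcal B\le C$ by \eqref{test}. Pairing the recursion with $p_{k+1}$ instead, and using $\|p_{k+1}-p_k\|\le C\beta_k$, gives $-\sum_{k<T}\ip{p_k}{w_k}\le2\mathcal B+C\le C$.

The noise cancels in $y=(x+p)/2$. By convexity, \eqref{energy} and \eqref{Fsum}, we have $\mathcal A(y)\le C(1+E_T)$. Hence
\[
\tfrac12E_T\le C+2\sum_{k<T}\ip{y_k}{w_k}-\sum_{k<T}\ip{p_k}{w_k}\le C\sqrt{1+E_T}.
\]
It follows that $(x_k)$ is bounded, $\sum\varepsilon_k<\infty$ and $\sum\beta_kF(x_k)<\infty$.

The increments of $F(x_k)^2$ are now absolutely summable. Since $\sum\beta_k=\infty$, we get $F(x_k)\to0$, so all weak cluster points are minimizers. For any minimizer $p$, we have $\beta_k\ip{g_k}p\le\beta_kF^*(g_k)\le\varepsilon_k$. The bounded sequence $\ip{x_k-\sum_{j<k}w_j}p+\sum_{j<k}\varepsilon_j$ is therefore nondecreasing, and $\ip{x_k}p$ converges. Two weak cluster points $p,p'$ must then satisfy $\ip{p-p'}p=\ip{p-p'}{p'}=0$, so they coincide.
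\end{proof}

\begin{remark}
Theorem \ref{th:upper} covers $\beta_k=(k+1)^{-\gamma}$ for all $1/2<\gamma\le1$. It requires no monotonicity of the stepsizes.
\end{remark}

\section{Divergence along Almost Every Order}\label{sec:4}

Call a finite or infinite sequence of unit vectors $(z_t)_{t\ge1}$ \emph{self-contracted} if
\begin{equation}\label{sc}
0\le\ip{z_1}{z_s}\le\ip{z_2}{z_s}\le\dots\le\ip{z_s}{z_s}\qquad\text{for every }s .
\end{equation}
For $\zeta\in\R^M$, let $\|\zeta\|_{\rm sc}$ be the maximum of $\|\sum_t\zeta_tz_t\|$ over these sequences. For a random $\zeta$ with independent normalized entries, orthonormal vectors give about $\sqrt M$. We shall gain almost a full factor $\log M$, and then turn this gain into a divergent problem. The gain comes by duality from an inequality for paths.

\subsection{An Inequality for Paths}

For a Lipschitz path $Y$ from $[0,T]$ into a Euclidean space, define
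\[
c(t):=\max_{0\le s\le t}\ip{Y(t)-Y(s)}{\dot Y(t)}\ge0,\qquad\mathcal C(Y):=\int_0^Tc(t)\,dt .
\]
Translate $Y$ so that $Y(0)=0$, and extend it by constants to $\R$. For $s\le t$ and $h>0$,
\begin{equation}\label{elem}
\|Y(t)-Y(s)\|^2\le2\int_s^tc,\qquad\int_\R\|Y(t)-Y(t-h)\|^2dt\le2h\,\mathcal C(Y).
\end{equation}
The first bound follows by differentiating in $t$. For the second, the derivative in $h$ equals $2\int\ip{Y(t)-Y(t-h)}{\dot Y(t)}dt$. We also note that
\begin{equation}\label{ctilde}
\tilde c(t):=\max_{0\le s\le t}\ip{-\dot Y(t)}{Y(s)}\ge0,\qquad\int_0^T\tilde c=\mathcal C(Y)-\tfrac12\|Y(T)\|^2\le\mathcal C(Y).
\end{equation}

Fix an integer $D\ge1$. For a large even integer $J$, put
\[
\Lambda=\lceil\log J\rceil,\qquad m=\Lambda^{D+1},\qquad\omega_j=J^{6j},\qquad P=3^J .
\]
Let $\mathcal T_j$ consist of the trigonometric polynomials $\sum_\nu b_\nu e^{2\pi\ii\nu t}$ of modulus at most $1$ whose frequencies satisfy $|\nu-\omega_j|\le\omega_j/m$. A \emph{system} is a family $\psi=(\psi_1,\dots,\psi_J)$ such that $\psi_j$ agrees on each interval $I_n=(n-1,n)$ with a member of $\mathcal T_j$, which may depend on $n$. By Bernstein's inequality, there is another system $\tilde\psi$ such that, on each $I_n$,
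\begin{equation}\label{bern}
\psi_j'=2\pi\ii\omega_j(\psi_j+\tilde\psi_j/m).
\end{equation}

\begin{proposition}\label{prop:key}
If $J$ is large enough in terms of $D$, then every Lipschitz path $Y$ on $[0,P]$ and every system satisfy
\[
\sum_{j=1}^J\frac{\omega_j}P\Big\|\int_0^PY\psi_j\Big\|^2\le16\,mJ^{1/D}\,\mathcal C(Y).
\]
\end{proposition}

\begin{proof}
Normalize $\mathcal C(Y)=1$ and complexify the target space. For a complex number $b$, write $b^{(1)}=b$, $b^{(0)}=1$ and $b^{(-1)}=\bar b$. For $\sigma\in\{-1,0,1\}^J$, let $|\sigma|$ be the number of nonzero entries, and write $\sigma>0$ if the last nonzero entry is $1$. Set
\[
\psi_\sigma=\prod_j\psi_j^{(\sigma_j)},\qquad\omega_\sigma=\sum_j\sigma_j\omega_j,\qquad u_\sigma=\Big(\int_{I_n}Y\psi_\sigma\Big)_{n=1}^P .
\]
If $\sigma>0$ has last nonzero index $j(\sigma)=j$, then $\omega_\sigma$ and all frequencies of $\psi_\sigma$ lie in $[\omega_j/2,2\omega_j]$.

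\emph{Step 1: a crude bound.} On each $I_n$ we have $\|\sum_\sigma b_\sigma\psi_\sigma\|_{L^2}^2\le\sum_\sigma|b_\sigma|^2$. This follows by induction on the number of factors, because the three values of the last entry of $\sigma$ give disjoint spectra and $|\psi_j|\le1$.

Let $Y_n$ be the periodic extension of $Y|_{I_n}$. By \eqref{elem}, $\sum_n\|Y_n(\cdot+h)-Y_n\|_{L^2}^2\le4h$ for $0<h<1$. Averaging over $h\le2/\omega_j$ shows that the Fourier coefficients of all the $Y_n$ at frequencies $|\nu|\ge\omega_j/2$ have total squared norm at most $C/\omega_j$. Hence, by duality, every system satisfies
\begin{equation}\label{crude}
\sum_{\sigma>0,\ j(\sigma)=j}\|u_\sigma\|_2^2\le C/\omega_j,\qquad\sum_{\sigma>0}\omega_\sigma\|u_\sigma\|_2^2\le CJ .
\end{equation}

\emph{Step 2: nearly symmetric weights on the past.} Put $h_P=\sum_{l=1}^P1/l\ge J$. Define $P\times P$ matrices by
\[
w_{nn'}=\frac{\mathbf 1_{\{n>n'\}}}{h_P(n-n')}\quad(w_{nn}=0),\qquad G_{nn'}=\frac{g_{|n-n'|}}{2h_P},
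\]
where $g_0=2$ and $g_l=1/l$. The row and column sums of $w$ are at most $1$. Hilbert's inequality says that the matrix $(1/(n-n'))_{n\ne n'}$ has norm at most $\pi$. Thus $\|w\|\le1$ and $\|w-G\|\le3/J$.

We have $g_l=\sum_{q\ge1}(g_{q-1}-2g_q+g_{q+1})(q-l)_+$. The coefficients are positive, and at least $2/q^3$ for $q\ge2$. The quadratic form of $(q-|n-n'|)_+$ is the sum of $\|\sum_{n\in E}u_n\|^2$ over integer intervals $E$ of length $q$. For $q\le P$, this is at least $q^2\|\sum_nu_n\|^2/(2P)$. Therefore $G$ is positive semidefinite, and
\begin{equation}\label{Glow}
\|u\|_G^2:=\sum_{n,n'}G_{nn'}\ip{u_n}{u_{n'}}\ge\frac1{4P}\Big\|\sum_nu_n\Big\|^2 .
\end{equation}
Define
\[
A_d=\sup_\psi\sum_{\sigma>0,\ |\sigma|=d}\omega_\sigma\|u_\sigma\|_G^2\le CJ,\qquad\theta=\tfrac14J^{-1/D},\qquad X=\sum_{d=1}^D\theta^dA_d .
\]
By \eqref{Glow}, it is enough to prove that $X\le m$.

\emph{Step 3: a Riesz product.} For $\gamma\in\mathbb C^J$ with $|\gamma_j|\le\theta$, the kernel
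\[
R(t,s)=\prod_j\Big(1+2\operatorname{Re}\big[\gamma_j\psi_j(t)\overline{\psi_j(s)}\big]\Big)
\]
is nonnegative, and its integral in $s$ over any $I_{n'}$ is $1$. By \eqref{ctilde},
\begin{equation}\label{riesz}
1\ge\sum_{n,n'}w_{nn'}\int_{I_n}\int_{I_{n'}}\ip{-\dot Y(t)}{Y(s)}R(t,s)\,ds\,dt=T_0+2\operatorname{Re}\sum_{\sigma>0}\gamma_\sigma T_\sigma .
\end{equation}
Here $\gamma_\sigma=\prod_j\gamma_j^{(\sigma_j)}$, $T_\sigma=\sum_{n,n'}w_{nn'}\ip{v_{\sigma,n}}{u_{\sigma,n'}}$ and $v_{\sigma,n}=-\int_{I_n}\dot Y\psi_\sigma$.

To estimate $T_0$, put $\phi_n(s)=\frac12\|Y(n)-Y(s)\|^2$. Since $\ip Y{\dot Y}\le c$,
\[
-\ip{Y(n)-Y(n-1)}{Y(s)}\ge\phi_n(s)-\phi_{n-1}(s)-\int_{I_n}c .
\]
The weights $w_{nn'}$ decrease in $n>n'$, and $\phi_{n'}(s)\le\int_{I_{n'}}c$ for $s\in I_{n'}$. Summation by parts gives $T_0\ge-2$.

For $\sigma>0$, integration by parts and \eqref{bern} give
\[
v_\sigma=2\pi\ii\omega_\sigma(u_\sigma+\tilde u_\sigma/m)-\delta_\sigma,\qquad\tilde u_\sigma=\sum_{j:\,\sigma_j\ne0}\frac{\sigma_j\omega_j}{\omega_\sigma}u_\sigma^{[j]} .
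\]
Here $u_\sigma^{[j]}$ is $u_\sigma$ with $\psi_j$ replaced by $\tilde\psi_j$. The boundary terms satisfy $\|\delta_\sigma\|_2^2\le\sum_n\|Y(n)-Y(n-1)\|^2\le2$.

Consider the systems $((\psi_j\pm\tilde\psi_j)/2)_j$ with independent random signs. By orthogonality of products of signs, the mean squared norm of their vector $u_\sigma$ is at least $4^{-|\sigma|}\sum_j\|u_\sigma^{[j]}\|^2$, for either norm. Consequently,
\[
\sum_{\sigma>0,\ |\sigma|=d}\omega_\sigma\|\tilde u_\sigma\|_G^2\le C4^dA_d,\qquad
\sum_{\sigma>0,\ |\sigma|=d}\omega_\sigma\|\tilde u_\sigma\|_2^2\le C4^dJ .
\]
Put $b_\sigma=\omega_\sigma\|u_\sigma\|_G^2$. We obtain
\begin{equation}\label{err}
\sum_{\sigma>0,\ |\sigma|=d}|T_\sigma-2\pi\ii b_\sigma|\le C2^d(1+A_d/m).
\end{equation}
Indeed, by \eqref{crude} the boundary terms contribute at most $C\sum_j(3^j/\omega_j)^{1/2}\le C$. Replacing $w$ by $G$ in the other terms costs at most $C2^dJ\|w-G\|$. The terms containing $\tilde u_\sigma$ then contribute at most $C2^dA_d/m$.

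Insert \eqref{err} into \eqref{riesz}. The degrees $d>D$ contribute at most $CJ\sum_{d>D}(2\theta)^d\le C$. Replacing $\gamma$ by $\bar\gamma$ reverses the sign of the main term, so the resulting bound is two-sided:
\begin{equation}\label{poly}
\Big|\sum_{\sigma>0,\ |\sigma|\le D}b_\sigma\operatorname{Im}\gamma_\sigma\Big|\le C_D(1+X/m)\qquad\text{whenever all }|\gamma_j|\le\theta .
\end{equation}

\emph{Step 4: extracting each degree.} Fix $d\le D$ and $y,x^1,\dots,x^{d-1}\in[-1,1]^J$. In \eqref{poly}, substitute $\gamma=\frac\theta d(\ii t_0y+\sum_lt_lx^l)$ with $t\in[-1,1]^d$. The coefficients of a polynomial of degree at most $D$ are bounded by $C_D$ times its maximum modulus on this cube. The coefficient of $t_0\cdots t_{d-1}$ gives
\begin{equation}\label{coef}
\theta^d\sum_{\sigma>0,\ |\sigma|=d}b_\sigma\sum_{(j,i_1,\dots,i_{d-1})}\sigma_jy_jx^1_{i_1}\cdots x^{d-1}_{i_{d-1}}\le C_D(1+X/m),
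\end{equation}
where the inner sum runs over all orderings of the support of $\sigma$.

There is a random pair $x,y\in[-1,1]^J$ with $\E x_iy_j=\mathbf 1_{\{i<j\}}/\Lambda$. To construct it, choose $q$ uniformly in $\{1,\dots,\Lambda\}$ and give independent signs to the dyadic blocks of $2^q$ indices. Let $x$ equal the sign on the left half of each block and $y$ equal it on the right half, with zeros elsewhere.

Take $d-1$ independent copies $(x^l,y^l)$ and use $y_j=\prod_ly_j^l$ in \eqref{coef}. In expectation only the orderings with $j=j(\sigma)$ survive, and for them $\sigma_j=1$. Taking the supremum over systems and summing over $d$, we find
\[
X\le C_D\Lambda^D(1+X/m)=\frac{C_D}\Lambda(m+X).
\]
Thus $X\le m$ as soon as $\Lambda\ge2C_D$.
\end{proof}

\subsection{Self-contracted Sequences and Random Sums}

\begin{proposition}\label{prop:sc}
For each $\kappa\ge1$ there is $c_\kappa>0$ with the following property. For every $0<\eta\le1$ there are arbitrarily large $M$ such that
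\[
\mathbb P\big(\|\zeta\|_{\rm sc}\ge\sqrt M(\log M)^{1-\eta}\big)\ge c_\kappa
\]
whenever $\zeta_1,\dots,\zeta_M$ are independent with $\E\zeta_t=0$, $\E\zeta_t^2=1$ and $\E\zeta_t^4\le\kappa$.
\end{proposition}

\begin{proof}
Take $D\ge1/\eta$, a large even $J$, $n_0=\omega_{J+1}$ and $M=n_0PJ/2$. Let $W$ be the piecewise linear path on $[0,PJ/2]$ with $W(s/n_0)=\zeta_1+\dots+\zeta_s$. Below, $c>0$ depends only on $\kappa$.

\emph{Step 1: duality.} Let $\mathcal G$ be the compact convex set of symmetric matrices with $0\le\Gamma_{1s}\le\dots\le\Gamma_{ss}=1$ for all $s$. Its positive semidefinite members are the Gram matrices of self-contracted sequences. By the minimax theorem,
\[
\|\zeta\|_{\rm sc}^2=\max_{\Gamma\in\mathcal G}\inf_{\Theta\succeq0}\ip\Gamma{\zeta\zeta^\top+\Theta}=\inf_{\Theta\succeq0}\max_{\Gamma\in\mathcal G}\ip\Gamma{\zeta\zeta^\top+\Theta}.
\]
The matrix $\zeta\zeta^\top+\Theta$ is the Gram matrix of vectors $d_t$ with first coordinates $\zeta_t$. Let $Y$ interpolate their partial sums. Maximizing column by column gives
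\[
\max_{\Gamma\in\mathcal G}\ip\Gamma{\zeta\zeta^\top+\Theta}=\sum_s\Big(\|d_s\|^2+2\max_{0\le u<s}\sum_{u<t<s}\ip{d_t}{d_s}\Big)=2\,\mathcal C(Y).
\]
We therefore need a lower bound for $\mathcal C(Y)$ that holds for every path $Y$ with first coordinate $W$.

\emph{Step 2: a system adapted to $W$.} Let $\Phi_j$ be the Fej\'er kernel of degree $\lfloor\omega_j/m\rfloor$, multiplied by $e^{2\pi\ii\omega_jt}$. Then $\|\Phi_j\|_{L^1}=1$ and $\|\Phi_j\|_{L^2}^2\ge\omega_j/(2m)$. Put
\[
L_{j,n}(s)=\int_{I_n}W(t)\Phi_j(t-s)\,dt .
\]
On $I_n$, let $\psi_j$ be the periodic convolution of $\Phi_j$ with the conjugate phase of $L_{j,n}$. This defines a system, and $\int_{I_n}W\psi_j=\int_0^1|L_{j,n}(s)|\,ds$.

Let $\Psi$ be the primitive of $\Phi_j(\cdot-s)$ that vanishes at the ends of $I_n$, and let $\Pi$ denote averaging over the mesh intervals of length $1/n_0$. Then $L_{j,n}(s)=-\int_{I_n}\dot W\Psi$ has second absolute moment $n_0\|\Pi\Psi\|_{L^2}^2$. The Parseval and Poincar\'e inequalities give
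\[
\|\Psi\|_{L^2}\ge\|\Phi_j\|_{L^2}/(4\pi\omega_j),\qquad\|\Psi-\Pi\Psi\|_{L^2}\le\|\Phi_j\|_{L^2}/n_0 .
\]
By the fourth moment hypothesis and H\"older's inequality,
\begin{equation}\label{first}
\E|L_{j,n}(s)|\ge c\,(\E|L_{j,n}(s)|^2)^{1/2}\ge c\sqrt{n_0/(m\omega_j)} .
\end{equation}

\emph{Step 3: near orthogonality.} For $1\le b\le J/2$, put
\[
Z_{j,b}=\sqrt{\omega_j/P}\int_{(b-1)P}^{bP}Y\psi_j .
\]
The values of $\mathcal C$ on these restrictions of $Y$ add up to at most $\mathcal C(Y)$. Proposition \ref{prop:key} therefore gives $\sum_{j,b}\|Z_{j,b}\|^2\le16mJ^{1/D}\mathcal C(Y)$.

The primitive $\int_0^t\psi_j$ vanishes at integers and is bounded by $1/\omega_j$. To see the bound, integrate \eqref{bern} and take the supremum over $\mathcal T_j$. Also, \eqref{elem} and \eqref{ctilde} give $\int_{t\ge s}|\ip{Y(s)}{\dot Y(t)}|\,dt\le4\mathcal C(Y)$. Integrating by parts over the later interval, we get
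\[
|\ip{Z_{j,b}}{Z_{j',b'}}|\le4\sqrt{\omega_j/\omega_{j'}}\,\mathcal C(Y)\le4J^{-3}\mathcal C(Y)\qquad(b<b',\ j<j').
\]
Hence the diagonal sums $\Sigma_l=\sum_{b=1}^{J/2}Z_{l+b,b}$, for $1\le l\le J/2$, satisfy
\[
\Big\|\sum_l\Sigma_l\Big\|^2\le J\sum_l\|\Sigma_l\|^2\le17mJ^{1+1/D}\mathcal C(Y).
\]
The first coordinate $U$ of $\sum_l\Sigma_l$ is nonnegative and depends only on $W$. By \eqref{first} and Minkowski's inequality, $\E U\ge cJ^2\sqrt{n_0P/m}$ and $\E U\ge c(\E U^2)^{1/2}$. The Paley--Zygmund inequality gives $\mathbb P(U\ge\E U/2)\ge c_\kappa$. On that event, Step 1 yields
\[
\|\zeta\|_{\rm sc}^2\ge cMJ^{2-1/D}/m^2 .
\]
Since $\log M\le CJ\log J$, this exceeds $M(\log M)^{2-2\eta}$ for large $J$.
\end{proof}

\subsection{The Example}

\begin{theorem}\label{th:lower}
Let $N\ge2$. There are positive stepsizes with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$ having the following property. For almost every order, there are convex Lipschitz functions $f_1,\dots,f_N$ on $K=\ell^2$ such that $0$ minimizes $f$, but the iterates \eqref{method} with $x_0=0$ are unbounded. The stepsizes can be chosen to meet either one of the following requirements:
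\begin{itemize}
\item[$(a)$] they satisfy \eqref{La} for every $a<2$;
\item[$(b)$] they are nonincreasing.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\xi_k=\xi_k^1$, and let $\varsigma^2=(N-1)/N^2$ be its variance.

\emph{Step 1: the stepsizes.} For $l\ge1$, take $M_l$ from Proposition \ref{prop:sc} with $\eta=1/l$, $\kappa=3/\varsigma^4$ and $\log M_l\ge2^{l^2}$. Define $b_l$ by $b_l\sqrt{M_l}(\log M_l)^{1-1/l}=l$. For fixed $0\le a<2$ and all large $l$,
\begin{equation}\label{budget}
M_lb_l^2\log^a(2+1/b_l)\le Cl^2(\log M_l)^{a-2+2/l}\le Cl^22^{-l}.
\end{equation}

We divide the iterations into consecutive blocks. There are \emph{active} blocks $A_1,A_2,\dots$, grouped into successive epochs of $M_1,M_2,\dots$ blocks. Between $A_t$ and $A_{t+1}$ there are $3t^2$ \emph{passive} blocks. The passive blocks are numbered $B_1,B_2,\dots$ in their order of appearance. The blocks are chosen one after another, as follows.

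An active block of epoch $l$ has $\nu$ steps of size $b_l/\sqrt\nu$. For $(a)$, take $\nu=1$. For $(b)$, take $\nu$ so large that these steps are smaller than all earlier ones.

Let $T_p$ be the sum of the steps before $B_p$. The steps in $B_p$ are equal and smaller than all earlier ones. Choose them small and numerous enough that
\begin{equation}\label{passive}
\sum_{k\in B_p}\beta_k\ge16^p(1+T_p),\qquad\sum_{k\in B_p}\beta_k^2\log^2(2+1/\beta_k)\le4^{-p}.
\end{equation}
By \eqref{budget} and \eqref{passive}, the stepsizes have the asserted properties.

Put $\zeta_t=\sum_{k\in A_t}\beta_k\xi_k$. Let $o_p$ be the maximum of $|\sum_{k\in E}\beta_k\xi_k|$ over intervals $E\subseteq B_p$. Doob's inequality gives $\E o_p\le C2^{-p}$, so $\sum_po_p<\infty$ almost surely. The epochs are independent. By Proposition \ref{prop:sc} and the Borel--Cantelli lemma, almost surely
\[
\|(\zeta_t)_{t\in\text{epoch }l}\|_{\rm sc}\ge\varsigma l\qquad\text{for infinitely many }l .
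\]
Fix an order with both properties.

\emph{Step 2: a curve.} For each epoch choose an optimal self-contracted sequence, using mutually orthogonal finite-dimensional subspaces of $\ell^2$ and leaving an infinite-dimensional complement. The concatenated sequence $(z_t)$ satisfies \eqref{sc}, and the partial sums of $\sum_t\zeta_tz_t$ are unbounded.

Take orthonormal vectors $n_t$ in the complement. Join $z_t$ to $z_{t+1}$ by the semicircle
\[
(1-s)z_t+sz_{t+1}+\sqrt{s(1-s)}\,\|z_{t+1}-z_t\|\,n_t,\qquad0\le s\le1 .
\]
It lies on the unit sphere and has length less than $3$. Along it, the inner product with any later point of the curve is nonnegative and nondecreasing. This is clear for a later point of the same semicircle, and follows from \eqref{sc} for points of subsequent semicircles.

Divide the $t$th semicircle into $3t^2$ equal arcs, and list all their initial points as $v_1,v_2,\dots$. This sequence is self-contracted, $\|v_{p+1}-v_p\|\le1$, and $\sum_p\|v_{p+1}-v_p\|^2<\infty$. Moreover $v_{p(t)}=z_t$, where $B_{p(t)}$ is the block immediately after $A_t$. Set
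\[
\lambda_1=1,\qquad\lambda_{p+1}=\frac{\lambda_p}{\ip{v_p}{v_{p+1}}},\qquad y_p=\lambda_pv_p,\qquad d_p=y_p-y_{p+1}.
\]
The sequence $(\lambda_p)$ is nondecreasing and bounded, and
\begin{equation}\label{walls}
\ip{d_p}{y_p}=0,\qquad\ip{d_p}{y_{p+1}}=-\|d_p\|^2,\qquad\ip{d_q}{y_p}\le0\quad(q\le p).
\end{equation}
By summation by parts, the partial sums of $\sum_t\zeta_ty_{p(t)}$ are also unbounded. The uniform boundedness principle gives a unit vector $e$ such that
\begin{equation}\label{gain}
\sup_T\sum_{t\le T}\zeta_t\ip e{y_{p(t)}}=+\infty .
\end{equation}

\emph{Step 3: the problem.} With $c_p=2^{-p}/(1+T_p)$, define
\[
F(x)=\sum_pc_p\ip{d_p}x_+,\qquad f_i(x)=F(x)-\big(\mathbf 1_{\{i=1\}}-1/N\big)\ip ex .
\]
These functions are convex and Lipschitz, and $0$ minimizes $f=NF$. The iterates satisfy
\[
x_{k+1}=x_k+\beta_k\xi_ke-\beta_kg_k,\qquad g_k\in\partial F(x_{k+1}).
\]
Let $\epsilon_k=C\sum_{q:\,k<\min B_q}c_q$, where $C=\sup_{p,q}\|d_q\|\|y_p\|$. Then $\sum_k\beta_k\epsilon_k=C\sum_qc_qT_q<\infty$.

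For $k\le\max B_p$, bound $\ip{g_k}{\cdot}$ by the directional derivative of $F$, computed term by term. By \eqref{walls},
\begin{align}
\ip{g_k}{y_p}&\le\epsilon_k,\label{keep}\\
\ip{g_k}{y_{p+1}}&\le\epsilon_k-c_p\|d_p\|^2\qquad\text{if }\ip{d_p}{x_{k+1}}>0.\label{push}
\end{align}

\emph{Step 4: divergence.} Suppose that $\|x_k\|\le R$ for all $k$. We claim that, for all large $p$, there is $k_p$ with
\begin{equation}\label{switch}
k_p-1\in B_p,\qquad\ip{d_p}{x_{k_p}}\le2^{-p}R .
\end{equation}
If there is none, then $\|d_p\|>2^{-p}$ and \eqref{push} applies throughout $B_p$. By \eqref{passive}, $\ip{x_k}{y_{p+1}}$ then increases by at least $2^p-C$ across $B_p$, which is impossible for large $p$.

By \eqref{keep} and \eqref{switch}, for all large $p$,
\[
\ip{x_{k_p}}{y_{p+1}}\ge\ip{x_{k_{p-1}}}{y_p}-2^{-p}R+\sum_{k_{p-1}\le k<k_p}\beta_k\big(\xi_k\ip e{y_p}-\epsilon_k\big).
\]
Sum over $p$. The noise in the passive blocks contributes at least $-C\sum_po_p$. Therefore
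\[
\ip{x_{k_p}}{y_{p+1}}\ge-C+\sum_{t:\,p(t)\le p}\zeta_t\ip e{y_{p(t)}} .
\]
The left side is bounded, which contradicts \eqref{gain}.
\end{proof}

\begin{remark}
The example also limits what can be proved in the Euclidean setting of \cite{BLT}. Restricting the $f_i$ to the span of $x_0,\dots,x_k$ does not change these iterates. Replacing an $L$-Lipschitz $f_i$ by $L^{-2}f_i(L\,\cdot)$ divides the iterates by $L$. Thus, for the stepsizes of Theorem \ref{th:lower}, almost every order has the following property. For every $R$, there is a problem in some $\R^n$, with convex $1$-Lipschitz components, on which the method starts at a minimizer and moves farther than $R$ from it. For each fixed problem of this kind, \cite[Proposition 3.2]{BLT} and the maximal inequality for supermartingales bound the probability of such a movement by $4R^{-2}\sum_k\beta_k^2$, whatever the dimension.
\end{remark}

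\section{Conclusions}\label{sec:5}

Square summability gives almost sure weak convergence for each admissible problem, but it does not give a common null set for all such problems in Hilbert spaces. Condition \eqref{La} guarantees a common null set when $a>2$ and does not guarantee one when $a<2$, even for two convex components.

We have not decided the endpoint $a=2$. For nonincreasing stepsizes we have shown that square summability is insufficient, but the exponent $2$ is proved sharp only for general stepsizes. Finally, the example needs unbounded dimension, and it makes no claim about problems in one fixed $\R^n$.

\end{document}
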